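# Hard Proximity Constraints Are Laplacian Regularization: The Exact Behavior and Optimal Tolerance of Constrained Personalized Federated Learning in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobilized federated learning personalizes models through hard constraints $|x_i-x_j|\le\epsilon$ between neighboring clients, with the aim of avoiding the bias of regularization. We determine what these constraints do for Gaussian mean estimation on a planar grid. When the noise level $\sigma$ is large compared with $\epsilon$, and $\epsilon$ is large compared with the true heterogeneity $\epsilon_0$, the constrained solution coincides asymptotically with the Laplacian-regularized solution computed from the same data. The regularization weight is an explicit constant times $(\sigma/\epsilon)\sqrt{\log(\sigma/\epsilon)}$, and the equivalence covers both the bias and the random fluctuations. We deduce the order of the worst-case risk as a function of the tolerance. The natural choice $\epsilon=\epsilon_0$ loses a factor $\sqrt{\log(\sigma/\epsilon_0)}$, and the minimax rate is attained exactly when the tolerance is inflated by that same factor. In particular, two-dimensional Lipschitz least squares becomes minimax optimal when its Lipschitz bound is overstated by $\sqrt{\log n}$.

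## 1 Introduction

Personalized Federated Learning (FL) lets each client keep its own model while borrowing information from others. Parsons, Dou, Du, Song and Lu [1] consider clients spread over a terrain and served by a moving vehicle. They couple the models of adjacent clients by hard inequality constraints, which they prefer to penalties because penalties introduce bias. Their analysis concerns the solver, RWSADMM, and leaves two questions about the solution itself. a) Do hard constraints avoid the bias of regularization? b) How should the tolerance be chosen, and is any choice statistically optimal?

For instance, let sensors on a grid estimate local quantities that differ by at most $\epsilon_0$ between neighbors. The obvious tolerance is $\epsilon=\epsilon_0$, the smallest one that keeps the truth feasible. This is least squares under a Lipschitz constraint, which was recently shown to be suboptimal in two dimensions [10]. Loosening the constraint seems only to invite more overfitting. We show that the opposite happens. The estimator spends its slack fitting noise at small scales, any large-scale slope reduces that slack, and this competition acts as a penalty on the slope. A looser constraint weakens the penalty.

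This paper makes three contributions. First, we prove that **hard constraints are asymptotically equal to Laplacian regularization with an explicit deterministic weight** (Theorem 4.3). This differs from Lagrange duality, whose multipliers vary with the edge and the data. Second, we **determine the worst-case risk as a function of the tolerance and identify the minimax-optimal tolerances**, with no logarithmic gap (Theorem 4.4). Third, it follows that **a random-walk server carrying one model, with no constraints or multipliers, reproduces the constrained solution** up to a lower-order error (Section 3.1).

## 2 Related Work

**Personalization by regularization.** pFedMe [2] and Ditto [3] penalize the distance to a global model. Graph-Laplacian penalties are studied in [4, 5], and the minimax optimality of Laplacian smoothing on planar grids is known [6]. These works do not describe the constrained estimator of [1].

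**Constrained least squares.** Least squares can miss the minimax rate over large classes [7, 8, 9]. The closest statistical result is [10], which shows that least squares under a prescribed Lipschitz bound is suboptimal from dimension two onward. Sup-norm rates under a fixed Lipschitz margin appear in [11], and [12] shows by example that tightening a constraint can increase the risk. The suboptimality at $\epsilon=\epsilon_0$ is therefore not new. Our results identify the estimator itself and show that a change of tolerance removes the whole loss.

**Planar matching and homogenization.** Fitting noise by a Lipschitz function is dual to random matching, and the factor $\sqrt{\log}$ goes back to Ajtai, Komlós and Tusnády [13]. The sharp constant for quadratic cost is due to [14]. Armegioiu, Goldman, Grotto and Trevisan [15] obtained first-order asymptotics for all power costs. Our Lemma A.6 is a lattice counterpart of their linear-cost result, and we do not claim it as a contribution. It gives the relevant energy with relative error $o(1)$, whereas the optimal tolerance is governed by terms of relative size $1/\log(\sigma/\epsilon)$.

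The proof borrows sharp Lipschitz truncation [18], the div-curl lemma [19], variance estimates for correctors [20], comparison for monotone schemes [21], improvement of flatness [22, 23], and Minty's monotonicity argument with truncated test functions [24, 25]. We prove the versions that we need.

## 3 Hard-Constrained Personalization

We first fix notation. The $n=N^2$ clients occupy the periodic grid $\mathbb Z_N^2$, and $\langle f\rangle=n^{-1}\sum_i f_i$. The gradient is $\nabla f(i)=(f_{i+e_1}-f_i,\,f_{i+e_2}-f_i)$, its adjoint is $\nabla^*$, and $\mathcal L=\nabla^*\nabla$ is the graph Laplacian. We put $K=[-1,1]^2$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

Client $i$ holds a local sample mean $y_i$ and has loss $f_i(x)=\frac12(x-y_i)^2$. The problem of [1] is

$$\hat x=\arg\min_x\ \frac1n\sum_i f_i(x_i)\quad\text{s.t.}\quad |x_i-x_j|\le\epsilon\ \text{ for all adjacent } i,j. \tag{1}$$

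The constraints of [1] act coordinatewise, so vector means reduce to this scalar case. The regularized alternative is

$$x^\lambda=\arg\min_x\ \big\langle (x-y)^2+\lambda|\nabla x|^2\big\rangle=(I+\lambda\mathcal L)^{-1}y. \tag{2}$$

### 3.1 Algorithm

A mobile server can compute (2) as follows. It performs a simple random walk $(i_k)$, with transition matrix $\mathbf P=I-\mathcal L/4$, and carries one model $z$. At step $k$ it sets

$$z\leftarrow(1-\beta)z+\beta y_{i_k},\qquad \beta=1/(1+4\lambda),$$

and leaves a copy with client $i_k$. Each client keeps the running average of its copies. By the ergodic theorem and reversibility, these averages converge almost surely to $\sum_{m\ge0}\beta(1-\beta)^m\mathbf P^m y=x^\lambda$.

## 4 Theoretical Analysis

**Assumption 4.1.** The data are $y_i=\theta_i+\sigma\xi_i$, where the $\xi_i$ are independent standard normal variables, and $|\theta_i-\theta_j|\le\epsilon_0$ for adjacent $i,j$.

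The constant in our result comes from the following known fact.

**Lemma 4.2** ([16]; see also [17]). There is a unique concave $\phi\in C(K)$ that is smooth and positive in the interior of $K$, vanishes on $\partial K$, and satisfies $\det D^2\phi=\phi^{-2}$.

To each tolerance we associate the weight

$$\lambda=\lambda(\epsilon)=\frac{\sigma}{\phi(0)\,\epsilon}\sqrt{\frac{\log(\sigma/\epsilon)}{4\pi}}. \tag{3}$$

The worst-case risk of $x^\lambda$ has order $\epsilon_0^2\lambda+\sigma^2/\lambda$. The main theorem says that $\hat x-x^\lambda$ is of smaller order.

**Theorem 4.3 (Equivalence).** There are absolute constants $\alpha,c,C>0$ such that, under Assumption 4.1, if $\epsilon_0\le c\epsilon$ and $n\ge\lambda$, then

$$\mathbb E\big\langle(\hat x-x^\lambda)^2\big\rangle\le\Big(C(\epsilon_0/\epsilon)^{2\alpha}+o(1)\Big)\Big(\epsilon_0^2\lambda+\frac{\sigma^2}{\lambda}\Big).$$

Here $o(1)\to0$ as $\sigma/\epsilon\to\infty$, uniformly in $n$, $\epsilon_0$ and $\theta$.

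The proof is in Appendix A. Next, let $\mathcal R(\epsilon)=\sup_\theta\mathbb E\langle(\hat x-\theta)^2\rangle$, where $\theta$ ranges over Assumption 4.1. Let $\mathcal R^*$ be the minimax risk over all estimators.

**Theorem 4.4 (Optimal tolerance).** There is an absolute constant $s_0$ such that, if $\epsilon_0\le\epsilon\le\sigma/s_0$ and $n\ge\lambda(\epsilon_0)$, then $\mathcal R^*\asymp\sigma\epsilon_0$ and

$$\frac{\mathcal R(\epsilon)}{\mathcal R^*}\asymp\frac{\epsilon_0\sqrt{\log(\sigma/\epsilon)}}{\epsilon}+\frac{\epsilon}{\epsilon_0\sqrt{\log(\sigma/\epsilon)}}.$$

Within this range, (1) attains the minimax rate if and only if $\epsilon\asymp\epsilon_0\sqrt{\log(\sigma/\epsilon_0)}$.

The proof is in Appendix B.

**Risk Comparison.** The usual scaling of nonparametric regression is $\sigma=1$ and $\epsilon_0=1/N$. If the Lipschitz bound is overstated by a factor $A\in[1,n^{1/4}]$, the worst-case risk has order

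$$n^{-1/2}\Big(\frac{\sqrt{\log n}}{A}+\frac{A}{\sqrt{\log n}}\Big).$$

Enlarging the feasible set thus improves the risk by an unbounded factor, until the minimax rate $n^{-1/2}$ is reached.

Theorem 4.3 also gives exact constants. If $\theta$ is constant, $\sigma/\epsilon\to\infty$ and $n/\lambda\to\infty$, the risk of $\hat x$ is asymptotic to

$$\frac{\sigma^2}{4\pi\lambda}=\frac{\phi(0)\,\sigma\epsilon}{\sqrt{4\pi\log(\sigma/\epsilon)}}.$$

## 5 Conclusion and Future Work

On a planar grid, hard proximity constraints reproduce the bias of regularization, with a strength set by the noise. They are statistically optimal when the tolerance exceeds the true heterogeneity by a factor of order $\sqrt{\log(\sigma/\epsilon_0)}$.

The results concern the exact solution of (1) with quadratic losses and Gaussian noise. They are asymptotic, and the proof gives no usable rate for the $o(1)$ term. Random geometric networks, general losses and higher dimensions remain open.

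## Appendix A: Equivalence Analysis

The proof of Theorem 4.3 has five steps.

1. Replace the constraint by a very steep penalty (A.1).
2. Define the effective energy generated by the noise up to a given scale, and derive a recursion for it (A.2).
3. Show that this energy is quadratic near the origin, with a small additive error (A.3).
4. Deduce the theorem with an extra power of $\log\log(\sigma/\epsilon)$ in the variance term (A.4).
5. Remove that factor by reversing the sign of the noise in one frequency band and using monotonicity (A.5).

### A.1 Conventions and the penalized problem

Scale so that $\epsilon=1$, and write $s=\sigma$ and $\kappa=\epsilon_0\le c$. Limits are taken as $s\to\infty$. Put

$$V=\frac{\log s}{4\pi},\qquad \Lambda=(\log V)^2,\qquad \gamma=V^{-200},\qquad r_t=e^{2\pi t}.$$

Thus $r_V=\sqrt s\le N$. A quantity is *polynomial* if it is $O(V^C)$ for some $C$. It is *negligible* if it is $O(V^{-C})$ for every $C$, as $e^{-c\Lambda}$ is. We write $a\preccurlyeq b$ if $a\le b$ up to a negligible term.

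Fields are regarded as periodic on $\mathbb Z^2$. The symbols $\mathsf E$, $\mathsf P$ and $\|\cdot\|_p$ refer to the noise together with a uniformly random site. A vector field is *closed* if it is a constant plus a gradient. The orthogonal complement of the closed fields consists of the fields $\nabla^\perp b=(\nabla_2^*b,-\nabla_1^*b)$.

Let $[F]_t$ be the convolution of $F$ with the probability kernel $\rho_t(z)\propto\rho(z/r_t)$, where $\rho$ is a smooth even bump supported in the unit disc. We use the standard bounds

$$\|F-[F]_t\|_2\le Cr_t\|\nabla F\|_2,\qquad |1-\hat\rho_t(\omega)|\le Cr_t|\omega|,\qquad |\hat\rho_t(\omega)|\le \frac{C}{r_t|\omega|}. \tag{4}$$

Let $\xi_{t,t'}$ be the part of $\xi$ with frequencies $1/r_{t'}<|\omega|\le1/r_t$, with no upper restriction when $t=0$. Put $\xi_{>t}=\xi-\xi_{0,t}$ and $g_{t,t'}=\nabla\mathcal L^{-1}\xi_{t,t'}$. Disjoint bands are independent. For $t<t'\le V$, comparing sums over frequencies with integrals gives

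$$\operatorname{Cov}g_{t,t'}(i)=\tfrac12(t'-t)I+O(1),\qquad \|\nabla g_{t,t'}\|_2+\|\xi_{>t}\|_2\le C/r_t. \tag{5}$$

Since $\xi=\nabla^*g_{0,V}+\xi_{>V}$, every random function $v$ satisfies

$$|\mathsf E\,\xi v|\le C\sqrt V\|\nabla v\|_2+Cs^{-1/2}\|v\|_{4/3}. \tag{6}$$

**Lemma A.1.** Suppose $\|\operatorname{dist}(\nabla u,K)\|_2\le\beta^4\le1$. Then there is $u^\sharp$, determined by $u$, such that $\nabla u^\sharp\in(1+C\beta)K$, $\mathsf P(u^\sharp\ne u)\le C\beta^2$ and $\|\nabla(u^\sharp-u)\|_2\le C\beta$.

*Proof.* Call a site good if the Hardy–Littlewood maximal function of $\operatorname{dist}(\nabla u,K)$ is at most $\beta^3$ there. By the maximal inequality, bad sites have probability at most $C\beta^2$.

Interpolate $u$ bilinearly. Let $i,j$ be good sites at distance $\varrho$, and let $z$ be uniform in the disc of radius $\beta\varrho/2$ about their midpoint. The point $i+\tau(z-i)$ is uniform in a disc occupying a fraction $\beta^2/4$ of the disc of radius $\tau\varrho$ about $i$. The mean of $\operatorname{dist}(\nabla u,K)$ at this point is therefore at most $C\beta$. The same holds from $j$.

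Integrating along $i\to z\to j$ and averaging gives $|u_i-u_j|\le(1+C\beta)|i-j|_1$. Put

$$u^\sharp_i=\min_{j\text{ good}}\{u_j+(1+C\beta)|i-j|_1\},$$

or $u^\sharp=0$ if no site is good. Then $u^\sharp=u$ at good sites, and the three claims follow. ∎

Define the conjugate pair

$$H(j)=\max_{p\in K}\Big(p\cdot j-\frac\gamma2|p|^2\Big)+\frac\gamma2|j|^2,\qquad H^*(p)=\min_{p'\in K}\Big(\frac\gamma2|p'|^2+\frac{|p-p'|^2}{2\gamma}\Big).$$

The function $H$ is a sum of identical even functions of the two coordinates. It is $\gamma$-strongly convex and $2/\gamma$-smooth. Let $h$ minimize $\langle (h-y)^2/(2s)+H^*(\nabla h)\rangle$.

**Lemma A.2.** We have

$$\|h-\theta\|_2^2\le Cs\sqrt V,\qquad \|\operatorname{dist}(\nabla h,K)\|_2^2\le C\gamma\sqrt V,\qquad \|h-\hat x\|_2^2\le CsV^{-4}.$$

*Proof.* Let $v=h-\theta$ and $F(v)=\mathsf E[v^2/(2s)-\xi v]$. Comparison with $\theta$ gives $F(v)+\mathsf EH^*(\nabla h)\le\gamma$. Since $H^*\ge\operatorname{dist}(\cdot,K)^2/(2\gamma)$, the first two bounds follow from (6).

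Apply Lemma A.1 to $h$ with $\beta=V^{-20}$, and let $v'$ be $h^\sharp-\theta$ clipped at $\pm\sqrt s\,V^{10}$. Then $\nabla(\theta+v')\in(1+C\beta)K$ and $\mathsf P(v'\ne v)\le CV^{-19}$. Moreover,

$$\|v'\|_2^2\le\|v\|_2^2+CsV^{-20},\qquad \|\nabla(v'-v)\|_2\le CV^{-9},\qquad \|v'-v\|_{4/3}\le C\sqrt s\,V^{-4}.$$

As $\kappa\le1/2$, the function $\theta+(1-C'\beta)v'$ is feasible for a suitable $C'$. By (6), $F(\hat x-\theta)\le F(v)+CV^{-4}$. Strong convexity gives $\|\hat x-h\|_2^2/(2s)\le F(\hat x-\theta)+\gamma-F(v)$, which is the third bound. ∎

### A.2 The effective energy

For a stationary random field $X$ and $q\in\mathbb R^2$, define

$$\Psi[X](q)=\mathbb E\min_b\langle H(q+X+\nabla^\perp b)\rangle=\mathbb E\max_{P\text{ closed}}\langle(q+X)\cdot P-H^*(P)\rangle. \tag{7}$$

This is jointly convex in $(X,q)$. In $q$ it is $\gamma$-strongly convex and $2/\gamma$-smooth.

The optimal fields $J_q=q+X+\nabla^\perp b$ and $P_q=\nabla H(J_q)$ are stationary, and $\mathsf EP_q=\nabla\Psi[X](q)$. They are Lipschitz functions of $q+X$ in $\ell^2$, with polynomial constants. Indeed, differences of solutions satisfy $\langle\delta P\cdot\delta J\rangle=\langle\delta P\cdot\delta(q+X)\rangle$.

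Write $\Psi_t=\Psi[g_{0,t}]$ and $\Phi_t=-\Psi_t^*$. The function $\Psi_t$ has the symmetries of the square, and it increases with $t$ by Jensen's inequality. For $t\le V$,

$$|q|_1-\gamma\le\Psi_t(q)\le|q|_1+C\sqrt{t+1}+\gamma|q|^2. \tag{8}$$

Call $X$ *$t$-fine* if it is a centered stationary Gaussian field with polynomial $L^2$ norm and covariance operator at most $Cr_t^2$. An example is $g_{0,t}$. Suppose a stationary field $F$ is a polynomially Lipschitz function of such an $X$. The Gaussian Poincaré inequality then gives

$$\|[F]_u-\mathsf EF\|_2\le V^Cr_t/r_u\qquad(r_u\le N). \tag{9}$$

Call a random field $Q$ *$t$-slow* if $\|Q\|_4$ and $r_t\|\nabla Q\|_2$ are polynomial. A slow field may depend on the noise arbitrarily.

**Lemma A.3.** Let $X$ be $t$-fine and $Q$ be $(t+\Lambda)$-slow, with $t+\Lambda\le V$. Let $P,J,X'$ be random fields with polynomial $L^2$ norms.

(i) If $P$ is closed, then $\mathsf E[(X+Q)\cdot P-H^*(P)]\preccurlyeq\mathsf E\Psi[X](Q)$.

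(ii) If $X'$ is independent of $X$ and $r_{t+\Lambda}\|\nabla^*(J-X-X')\|_2$ is polynomial, then $\mathsf E[Q\cdot J-H(J)]\preccurlyeq\mathsf E\Psi[X]^*(Q)$.

*Proof.* Put $u=t+\Lambda/3$, $u'=t+2\Lambda/3$ and $\Psi=\Psi[X]$. Fix a deterministic $q$ of polynomial size, and let $p=\nabla\Psi(q)$. The Poincaré inequality and the chain rule show that $[H(J_q)]_{u'}-\Psi(q)$ is negligible in $L^2$.

For (i), let $A=J_q-q-X$. By (4) and (9), $A=[A]_u+\nabla^\perp b$, where $[A]_u$ is negligible and $\|b\|_2\le V^Cr_u$. Since $P$ is closed, summation by parts moves the derivative from $b$ to $\rho_{u'}$. Hence $[A\cdot P]_{u'}$ is negligible in $L^1$. Smoothing the inequality $J_q\cdot P-H^*(P)\le H(J_q)$ now gives

$$[X\cdot P-H^*(P)]_{u'}\le\Psi(q)-q\cdot[P]_{u'}+\mathrm{err}_q, \tag{10}$$

where $\mathrm{err}_q$ is negligible in $L^1$.

Fix any polynomial accuracy. Truncate $Q$ at a polynomial level, using its $L^4$ bound, and round it to a grid with polynomially many points. Apply (10) at each site with the rounded value of $Q$. The sum of $|\mathrm{err}_q|$ over the grid is still negligible. Taking $\mathsf E$ proves (i), because $Q-[Q]_{u'}$ is negligible.

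For (ii), let $A=P_q-p$. Now $A=[A]_u+\nabla b$, with the same bounds. Summation by parts and the divergence assumption make $[A\cdot(J-J_q-X')]_{u'}$ negligible. Conditionally on $X'$, the variable $[A\cdot X']_{u'}$ is centered, and the Poincaré inequality makes it negligible too. Smoothing $H(J)\ge H(J_q)+P_q\cdot(J-J_q)$ gives

$$[H(J)]_{u'}\ge p\cdot[J]_{u'}-\Psi^*(p)-\mathrm{err}_p.$$

Every $p$ of polynomial size arises from such a $q$. The same rounding argument proves (ii). ∎

Lemma A.3 needs a gap between fine and slow frequencies, and white noise has none. Convexity allows us to create one. Put

$$d_u(q)=\mathsf E\Psi_u(q+8g_{u+\Lambda,u+2\Lambda})-\Psi_u(q),\qquad D_t(q)=\max_{t-2\Lambda^2\le u\le t-2\Lambda}d_u(q).$$

**Lemma A.4.** Let $3\Lambda^2\le t\le V$. If $Q$ is $t$-slow and $P$ is closed with polynomial $L^2$ norm, then

$$\mathsf E[(g_{0,t}+Q)\cdot P-H^*(P)]\preccurlyeq\tfrac12\mathsf E\big[\Psi_{t-2\Lambda}(Q)+\Psi_{t-2\Lambda}(Q+2g_{t-\Lambda,t})+D_t(Q)\big].$$

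*Proof.* For a given $u$, write $f=g_{0,u}$, $g=g_{u,u+\Lambda}$ and $g'=g_{u+\Lambda,u+2\Lambda}$. Put $e_u=\Psi[f+2g]-\Psi_u$. We have

$$f+g+2g'=\tfrac12(f+g)+\tfrac14(f+2g)+\tfrac14(f+8g').$$

For $q$ of polynomial size, Lemma A.3(i) gives $\Psi[f+8g'](q)\preccurlyeq\Psi_u(q)+d_u(q)$. Convexity and $\Psi_u\le\Psi_{u+\Lambda}$ then imply

$$e_{u+\Lambda}(q)\preccurlyeq\tfrac14e_u(q)+\tfrac14d_u(q).$$

Iterating $\lceil\Lambda\rceil$ times yields $e_{t-2\Lambda}(q)\preccurlyeq D_t(q)$.

Now take $u=t-2\Lambda$ and write $g_{0,t}=\frac12(f+2g)+\frac12(f+2g')$. Apply Lemma A.3(i) to the pairs $(f+2g,\,Q)$ and $(f,\,Q+2g')$, and average. Large values of $Q$ are handled by its $L^4$ bound, as before. ∎

Let $B$ be a positive definite matrix with polynomial norm and bounded condition number. Let $Y=B^{-1}\nabla u$ solve $\nabla^*Y=\xi_{t,t+\Delta}$. For scalar $B$, this is $Y=g_{t,t+\Delta}$. The mean of $1/(e^\top B^{-1}e)$ over unit vectors $e$ is $\sqrt{\det B}$, so

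$$\mathsf E\,Y\cdot BY=\Delta\sqrt{\det B}+O(\|B\|). \tag{11}$$

In (11) and in the next lemma, constants may depend on the condition number.

**Lemma A.5.** Let $t\ge3\Lambda^2$, $\Delta\ge1$ and $t+\Delta\le V$. For $p,q$ of polynomial size,

$$\Psi_{t+\Delta}(q)\preccurlyeq\mathsf E(\Psi_t+D_t)(q+Y). \tag{12}$$

For each $m$ with $C\le m\le V$, there is a gradient field $W$ satisfying $|W|\le Cm\|B\|\sqrt\Delta$ and $\|W-BY\|_2\preccurlyeq C\|B\|\sqrt\Delta\,e^{-cm^2}$, such that

$$\mathsf E[\Phi_{t-2\Lambda}(p+W)+Y\cdot W]\preccurlyeq\Phi_{t+\Delta}(p). \tag{13}$$

*Proof.* The field $Y-g_{t,t+\Delta}$ is orthogonal to closed fields. Thus (12) follows from (7) and Lemma A.4 with $Q=q+Y$, which is independent of $g_{t-\Lambda,t}$.

For (13), apply Lemma A.1 to $u/(m\|B\|\sqrt\Delta)$, rescale, and put $W=[\nabla u^\sharp]_{t-\Lambda}$. Gaussian tails and (4) give the stated bounds on $W$.

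Choose $q$ with $\nabla\Psi_{t+\Delta}(q)=p$, and let $J$ be optimal for $\Psi_{t+\Delta}(q)$. Apply Lemma A.3(ii) with $X=g_{0,t-2\Lambda}$, $X'=g_{t-2\Lambda,t+\Delta}$ and $Q=p+W$. Since $W$ is a gradient determined by $\xi_{t,t+\Delta}$, we have $\mathsf E\,Q\cdot J=p\cdot q+\mathsf E\,Y\cdot W$. This proves (13). ∎

### A.3 The effective energy is quadratic

Put $\mathcal U(t,q)=\max_{p\in K}\{p\cdot q+\sqrt t\,\phi(p)\}$.

The maximizer is interior. Otherwise $\phi(p)\le C|p-p_0|$ for some $p_0\in\partial K$. Take disjoint discs with radii $c2^{-k}$, at distance $2^{-k}$ from $p_0$, whose doubles lie in $K$. By concavity, $\nabla\phi$ is uniformly bounded on them. Their images under $\nabla\phi$ are disjoint, and each has area $\int\phi^{-2}\ge c'$. This is a contradiction.

Hence $\mathcal U$ is smooth, with positive definite Hessian in $q$. Lemma 4.2 and symmetry give

$$\partial_t\mathcal U=\tfrac12\sqrt{\det D^2\mathcal U},\qquad D^2\mathcal U(t,0)=\phi(0)t^{-1/2}I. \tag{14}$$

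**Lemma A.6.** Uniformly for $t\in[V/2,V]$ and $|q|\le V$, we have $|\Psi_t(q)-\mathcal U(t,q)|\le o(1)(\sqrt V+|q|)$.

*Proof.* Fix $\delta>0$. Put $\Delta=V^{3/4}$ and $\mathcal E_t=C\delta\sqrt V+\delta t/\sqrt V$. We prove by induction, in steps of $\Delta$, that for $t\in[\delta^2V,V]$,

$$\Phi_t(p)\ge\sqrt t\,\phi(p)-\mathcal E_t\quad(p\in K),\qquad \Psi_t(q)\le(1+\delta)\mathcal U(t,q)+\mathcal E_t\quad(|q|\le V).$$

By (8), both hold for $t\le2\delta^2V$. For the same reason, the first always holds where $\phi(p)\le\delta$, and the second always holds where $|q|\ge C\sqrt V/\delta$.

If $\phi(p)\ge\delta$, use (13) with $B=(-\sqrt t\,D^2\phi(p))^{-1}$ and $m=\Lambda$. Then $|W|=o(1)$ and $\sqrt{\det B}=\phi(p)/\sqrt t$. Taylor expansion and (11) give

$$\Phi_{t+\Delta}(p)\ge\sqrt t\,\phi(p)+\frac{\Delta\phi(p)}{2\sqrt t}-\mathcal E_t-o(\Delta/\sqrt V).$$

This continues the first induction.

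If $|q|\le C\sqrt V/\delta$, use (12) with $B=D^2\mathcal U(t,q)$. By (8) and convexity, each $\Psi_u$ is $C$-Lipschitz on $|q|\le2V$. Thus $D_t\le C\sqrt\Lambda=o(\Delta/\sqrt V)$ on $|q|\le V$. By (11) and (14),

$$\mathsf E\,\mathcal U(t,q+Y)=\mathcal U(t+\Delta,q)+o(\Delta/\sqrt V).$$

This continues the second induction.

The first inequality implies $\Psi_t\ge\mathcal U-\mathcal E_t$. Let $\delta\to0$. ∎

Say that $\mathrm F(T,\eta,B)$ holds if some polynomial $\mathcal P(t,q)=a+\frac B2(|q|^2+t)$ satisfies

$$|\Psi_t(q)-\mathcal P(t,q)|\le\eta BT\big(1+|q|^3T^{-3/2}\big)\qquad(q\in\mathbb R^2,\ V-T\le t\le V).$$

**Lemma A.7.** There are absolute constants $\vartheta\in(0,1/4]$ and $\eta_*>0$ with the following property for large $V$. Suppose that $\mathrm F(T,\eta,B)$ holds, with $\eta\le\eta_*$, $\Lambda^2/\eta\le T\le V/2$ and $B\sqrt V/\phi(0)\in[\frac12,2]$. Then $\mathrm F(\vartheta T,\eta/2,B')$ holds with a polynomial $\mathcal P'$ satisfying

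$$|\mathcal P'-\mathcal P|\le C\eta B(T+|q|^2+V-t).$$

*Proof.* In this proof $o(1)$ refers to $\eta\to0$ and $V\to\infty$. For $t=V+T\tau$, put

$$w_\tau(z)=\frac{\Psi_t(\sqrt Tz)-\mathcal P(t,\sqrt Tz)}{\eta BT},\qquad \tilde w_\tau(z)=\min_{z'}\Big\{w_\tau(z')+\frac{|z'-z|^2}{2\eta}\Big\}\le w_\tau(z).$$

Then

$$\Phi_t(B\sqrt Tz)=a+\tfrac B2(t-T|z|^2)+\eta BT\,\tilde w_\tau(z).$$

We have $|w_\tau|\le1+|z|^3$, and $w_\tau+|z|^2/(2\eta)$ is convex. These two facts have the following consequences.

- $|\nabla w_\tau|\le C(1+|z|^3)/\sqrt\eta$. Hence $D_t(\sqrt Tz)=o(\eta BT)(1+|z|^3)$ for $\tau\ge-3/4$, since $\eta T\ge\Lambda^2$.
- For $|z|\le\eta^{-1/4}$, the minimizer $z'$ lies within $C\sqrt{\eta(1+|z|^3)}\le1$ of $z$. On this disc, $\tilde w_\tau$ is $1/\eta$-Lipschitz and $|\tilde w_\tau|\le C(1+|z|^3)$.

We redefine $\tilde w_\tau$ as zero outside that disc.

*Step 1: heat inequalities.* Let $\mathcal G_\varsigma$ be convolution with the centered Gaussian of covariance $\varsigma I/2$. Apply Lemma A.5 with the scalar $B$ and $m=\eta^{-1/5}$. By (5), the quadratic terms cancel up to $o(\eta BT)$. We obtain

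$$w_{\tau+\varsigma}\le\mathcal G_\varsigma w_\tau+o(1),\qquad \tilde w_{\tau+\varsigma}\ge\mathcal G_\varsigma\tilde w_\tau-o(1). \tag{15}$$

These hold locally uniformly in $z$, for $\tau\ge-3/4$ and $\varsigma$ bounded away from zero.

*Step 2: a time at which $w$ and $\tilde w$ are close.* Fix $\delta>0$. The quantity $\mathcal G_{1-\tau}w_\tau(0)$ is bounded. Among $\lceil1/\delta\rceil+1$ equally spaced times in $[-3/4,-1/2]$, it therefore drops by at most $C\delta$ between some consecutive pair $\tau_1<\tau_2$.

Write $w=w_{\tau_2}$, $\tilde w=\tilde w_{\tau_2}$ and $\Omega=\mathcal G_{\tau_2-\tau_1}w_{\tau_1}$. Let $\mu$ be the Gaussian measure defining $\mathcal G_{1-\tau_2}$. By (15), $w\le\Omega+o(1)$ locally uniformly. Thus $\int|\Omega-w|\,d\mu\le C\delta+o(1)$. The growth bound then gives

$$\int|\Omega-w|^2d\mu\le C\sqrt\delta+o(1).$$

Fix $z$ in a bounded set. For fixed $\delta$, the function $\Omega$ is locally Lipschitz, uniformly in the parameters. So $k=\Omega(z)+o(1)-w$ is nonnegative on the disc of radius $\eta^{1/4}$ about $z$. Let $z'$ attain $\tilde w(z)$, and put $k'=k(z')$. Then

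$$w(z)-\tilde w(z)\le k',\qquad |z'-z|^2\le2\eta k'.$$

The function $k-|\cdot-z'|^2/(2\eta)$ is concave and $k\ge0$. Taking midpoints with $z'$ shows that $k\ge k'/4$ within distance $\frac12\sqrt{\eta k'}$ of $z'$. Consequently

$$w-\tilde w\le C\,M|\Omega-w|+o(1)$$

locally uniformly, where $M$ is the maximal operator over radii at most $\eta^{1/4}$. On a bounded set, the density of $\mu$ is nearly constant on such discs. The $L^2$ maximal inequality and the growth bounds give

$$\int|w-\tilde w|\,d\mu\le C\delta^{1/4}+o(1).$$

*Step 3: Taylor expansion.* For $\tau\in[-1/4,0]$ and $|z|\le1$, the kernel of $\mathcal G_{\tau-\tau_2}$ at $z$ is at most $C\mu$. By (15) and $\tilde w_\tau\le w_\tau$,

$$|w_\tau-\mathcal G_{\tau-\tau_2}w|\le C\delta^{1/4}+o(1).$$

The function $\mathcal G_{\tau-\tau_2}w$ solves $\partial_\tau=\frac14(\partial_1^2+\partial_2^2)$. It has bounded derivatives on this region and the symmetries of the square. So it equals

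$$a'+\tfrac b2(|z|^2+\tau)+O(\tau^2+|z|^4),\qquad |a'|,|b|\le C.$$

For $\tau\in[-\vartheta,0]$ and all $z$, it follows that

$$\big|w_\tau-a'-\tfrac b2(|z|^2+\tau)\big|\le C(\vartheta^2+|z|^3+\delta^{1/4})+o(1).$$

Choose $\vartheta$, then $\delta$, then $\eta_*$ and $V$, so that the right side is at most $\frac14\vartheta(1+|z|^3\vartheta^{-3/2})$. Take $B'=B(1+\eta b)$. ∎

Put $\alpha=\log2/\log(1/\vartheta)\le1/2$.

**Lemma A.8.** There are numbers $a$ and $B=(1+o(1))\phi(0)/\sqrt V$ such that, for $V-2V^{\alpha/2}\le t\le V$ and all $q$,

$$\big|\Psi_t(q)-a-\tfrac B2(|q|^2+t)\big|\le CB\,E(q),\qquad E(q)=\Lambda^2+V^{-\alpha}|q|^{2+2\alpha}. \tag{16}$$

*Proof.* Let $\delta\to0$ sufficiently slowly. Lemma A.6, (8) and (14) give $\mathrm F(\delta V,\,C\sqrt\delta,\,\phi(0)/\sqrt V)$. Iterate Lemma A.7, with

$$T_k=\vartheta^k\delta V,\qquad \eta_k=C2^{-k}\sqrt\delta\le C(T_k/V)^\alpha,$$

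until the first index $k_*$ with $\eta_{k_*}T_{k_*}<\Lambda^2$. The total relative change of $B$ is $O(\sqrt\delta)$. Take $a,B$ from the last polynomial.

Given $(t,q)$, take the largest $k\le k_*$ with $T_k\ge|q|^2+V-t$. Summing the changes of the polynomials from $k$ to $k_*$ bounds the left side of (16) by $CB\eta_kT_k\le CBE(q)$.

If no such $k$ exists, then $|q|^2\ge\delta V/2$. The initial estimate and (8) give the bound $CB|q|^2\min(1,|q|/\sqrt V)\le CBE(q)$. ∎

### A.4 An energy estimate

From now on $B$ is given by Lemma A.8, and

$$T=V^{\alpha/2},\qquad t=V-T,\qquad \chi(z)=\min(|z|^2,\sqrt V|z|).$$

**Lemma A.9.** Let $P=\nabla H(J)$ be closed, with $\|P\|_2$ and $r_t\|\nabla^*(J-g_{0,t})\|_2$ polynomial. Let $\bar J$ be a $t$-slow Gaussian field independent of $g_{0,t}$. Suppose that at each site its mean has norm at most $c\sqrt V$ and its variance is at most $CT$. Put

$$Z_1=P/B-\bar J,\qquad Z_2=J-g_{0,t}-\bar J.$$

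Then

$$-\mathsf E\,Z_1\cdot Z_2+c\,\mathsf E\chi([Z_1]_t)+c\,\mathsf E\chi([Z_2]_t)\le C\,\mathsf EE(\bar J).$$

*Proof.* By (16), $D_t\le CBE$. Also, for $|z|\le c'\sqrt V$,

$$\Psi_{t-\Lambda}^*(Bz)\le-a+\tfrac B2(|z|^2-t)+CBE(z). \tag{17}$$

Indeed, (16) and convexity confine the maximizer in the conjugate to $|q-z|\le|z|+C\Lambda$.

Let $Q_k=[Q_k^0]_t$ for random fields with $|Q_k^0|\le c\sqrt V$. We apply two earlier lemmas:

- Lemma A.4, with $Q=\bar J+Q_1$;
- Lemma A.3(ii), with $X=g_{0,t-\Lambda}$, $X'=g_{t-\Lambda,t}$ and $Q=B(\bar J+Q_2)$.

Add the two inequalities and use $H(J)+H^*(P)=J\cdot P$. After division by $B$, the left side is

$$\mathsf E\big[-Z_1\cdot Z_2+|\bar J|^2+Q_1\cdot(Z_1+\bar J)+Q_2\cdot(Z_2+\bar J+g_{0,t})\big].$$

By (16), (17) and Young's inequality, the right side is at most

$$\mathsf E\big[|\bar J|^2+(Q_1+Q_2)\cdot\bar J+C|Q_1|^2+C|Q_2|^2+CE(\bar J)\big].$$

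Here we used $\mathsf E\bar J\cdot g_{t-\Lambda,t}=0$ and $E(\bar J+Q_k)\le CE(\bar J)+C|Q_k|^2$. The event on which (17) does not apply contributes negligibly, by Gaussian tails.

By (4), $\|[g_{0,t}]_t\|_2\le C$. Therefore

$$-\mathsf E\,Z_1\cdot Z_2+\sum_{k=1}^2\mathsf E\big(Q_k^0\cdot[Z_k]_t-C|Q_k^0|^2\big)\le C\,\mathsf EE(\bar J).$$

Take $Q_k^0=c\,[Z_k]_t\min(1,\sqrt V/|[Z_k]_t|)$ with $c$ small. ∎

The number $s/B$ equals the weight (3) up to a factor $1+o(1)$. We have

$$\|\lambda\partial_\lambda x^\lambda\|_2^2=\|\lambda\mathcal L(I+\lambda\mathcal L)^{-2}y\|_2^2\le C(\kappa^2\lambda+s^2/\lambda).$$

So it suffices to prove the theorem with $\lambda=s/B$, for which $s^2/\lambda=\lambda B^2$. Put

$$\bar h=(I+\lambda\mathcal L)^{-1}(\theta+s\xi_{>t}),\qquad \zeta=h-\bar h.$$

Then $\|\bar h-x^\lambda\|_2\le CBr_t=o(\sqrt\lambda B)$. By Lemma A.2, it remains to bound $\zeta$.

Take $P=\nabla h$, $J=\nabla H^*(P)$ and $\bar J=\nabla\bar h/B$. The optimality conditions read

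$$\nabla^*J=\xi-(h-\theta)/s,\qquad \nabla^*\bar J=\xi_{>t}-(\bar h-\theta)/s. \tag{18}$$

The operator $(I+\lambda\mathcal L)^{-1}$ is convolution with a probability kernel, so $|\mathbb E\bar J|\le2\kappa/B$. The Fourier multiplier taking $\xi_{>t}$ to $\bar J$ is at most $C\min(1/|\omega|,\sqrt\lambda)$, so $\bar J$ has variance at most $CT$. The other hypotheses of Lemma A.9 follow from (5), (18) and Lemma A.2.

Moreover,

$$\nabla\zeta=BZ_1,\qquad \zeta=-s\nabla^*Z_2, \tag{19}$$

so $-\mathsf EZ_1\cdot Z_2=\|\zeta\|_2^2/(\lambda B^2)$. Lemma A.9 gives

$$\|\zeta\|_2^2\le C\lambda\big(B^2\Lambda^2+\kappa^{2+2\alpha}\big).$$

This proves Theorem 4.3 when $\kappa\ge B\Lambda^2$.

### A.5 The fluctuations

Assume now that $\kappa\le B\Lambda^2$. Then $\mathsf EE(\bar J)\le C\Lambda^2$, and we must show that $\|\zeta\|_2^2=o(\lambda B^2)$. Define $u_*$ by $r_{u_*}=\sqrt\lambda/\Lambda^2$, so that $u_*\ge V$ and $r_{u_*}\le N$.

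**Lemma A.10.** $\|[Z_1-Z_2]_{u_*}\|_1\le C\Lambda^{-7}$.

*Proof. Step 1: a reference solution.* Put $L=\Lambda^{22}$ and $t'=V-\Lambda$. For $u\in[t+3\Lambda,\,t'-L-3\Lambda]$, reverse the sign of $\xi_{u,u+L}$, and denote the resulting bands by $g'$. This preserves the law of the noise.

Let $J',P'$ be optimal in (7) for $X=g'_{0,t'}$ and $q=0$. Apply Lemma A.9 to them with $\bar J'=g'_{t,t'}$, and call the resulting fields $Z_1',Z_2'$. They are orthogonal, and their law does not depend on $u$.

Each of the four fields $Z\in\{Z_1,Z_2,Z_1',Z_2'\}$ thus satisfies $\mathsf E\chi([Z]_t)\le C\Lambda^2$. Splitting at level $\sqrt V$ gives

$$[Z]_t=A+A',\qquad \|A\|_2\le C\Lambda,\qquad \|A'\|_1\le C\Lambda^2/\sqrt V. \tag{20}$$

*Step 2: the choice of band.* Put $u_0=u-2\Lambda$, $u_1=u-\Lambda$ and $u_2=u+L+2\Lambda$. There are at least $T/(2L)$ choices of $u$ with disjoint intervals $[u_0,u_2]$. By (4), the sum of $|\hat\rho_{u_j}-\hat\rho_{u_2}|^2$ over these choices is bounded for $j=0,1$. Also $[Z]_{u_j}-[[Z]_t]_{u_j}$ is negligible for $j=0,1,2$.

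Plancherel's identity and (20) therefore provide a deterministic $u$ such that

$$\|[Z]_{u_j}-[Z]_{u_2}\|_1\le V^{-c}\qquad(j=0,1)$$

for all four fields. Fix this $u$, and put

$$U=J-J',\qquad W=(P-P')/B,\qquad G=2g_{u,u+L},\qquad \Gamma=\bar J-g_{t,t'}.$$

Then

$$U=Z_2-Z_2'+G+\Gamma,\qquad W=Z_1-Z_1'+G+\Gamma.$$

The Fourier representation of $\bar J$ shows that $\Gamma$ is $t'$-slow and that $\|\Gamma\|_2\le C\Lambda^2$. With $U_+=[U]_{u_2}$ and $W_+=[W]_{u_2}$, we get

$$\|[U]_{u_j}-G-U_+\|_1+\|[W]_{u_j}-G-W_+\|_1\le CV^{-c}\qquad(j=0,1). \tag{21}$$

The fields $G,U_+,W_+$ have negligible mean oscillation over distances $O(r_{u_1})$.

*Step 3: monotonicity.* We claim that on the event

$$\mathcal A=\{|U_+|+|W_+|\le2\sqrt L,\ |G+W_+|\le1\}$$

we have

$$(G+U_+)\cdot(G+W_+)\ge-\mathrm{Err},\qquad \|\mathrm{Err}\|_1\le CLV^{-c}. \tag{22}$$

Let $r=r_{u_1}$, and write $W=\nabla v$ on $\mathbb Z^2$. At a site $i$ in $\mathcal A$, set $\ell(z)=(G+W_+)(i)\cdot(z-i)$. Normalize $v$ to have mean zero on the box of radius $3r$ about $i$. Let $\tilde v$ be $v$ clipped at $\pm5r$, and put $k=\tilde v-\ell$. On this box, $|k|\le\min(10r,|v-\ell|)$.

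Apply the $L^1$ Poincaré inequality to $[v]_{u_0}-\ell$, using (21), and note that $\|v-[v]_{u_0}\|_2\le V^Cr_{u_0}$. This shows that the box average of $|k|/r$, restricted to $\mathcal A$, has $L^1$ norm at most $CV^{-c}$.

Because $H$ is convex and separable, $U$ and $W$ have the same sign on each edge. Clipping preserves this weakly. With $\rho=\rho_{u_1}(\cdot-i)$, we obtain

$$0\le\sum\rho\,U\cdot\nabla\tilde v=[U]_{u_1}(i)\cdot(G+W_+)(i)+\sum k\,\nabla^*(\rho U).$$

The last sum has two parts. The part $\sum k\rho\,\nabla^*U$ is negligible, since $\|\nabla^*U\|_2\le V^C/r_u$ by (18).

The other part is $\sum k\,\nabla\rho\cdot U$, up to signs and unit shifts. In it, replace $U$ by $[U]_{u_0}$. Moving the smoothing onto $k\nabla\rho$ and using $|\nabla k|\le|W|+1$ shows that this costs at most $V^Cr_{u_0}/r$ in $L^1$.

Next replace $[U]_{u_0}$ by the constant $(G+U_+)(i)$. By (21) and $|k|\le10r$, this costs $CV^{-c}$. That constant has norm at most $3\sqrt L$, so the remaining term is at most $C\sqrt L$ times the box average of $|k|/r$. Using (21) once more for $[U]_{u_1}$ proves (22).

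*Step 4: Minty's argument.* For $z,a,b\in\mathbb R^2$, put

$$\varphi(z,a,b)=\Big(\min\big\{-(z+a)\cdot(z+b),\ 1-|z+b|,\ 2\sqrt L-|a|-|b|\big\}\Big)_+ .$$

This function is bounded by one and has a polynomial Lipschitz constant. By (22), $\mathsf E\varphi(G,U_+,W_+)\le CLV^{-c}$.

Let $\bar\varphi(a,b)=\mathsf E\varphi(G,a,b)$. By (9), for fixed $a,b$, the field $[\varphi(G,a,b)]_{u+L+\Lambda}$ differs negligibly from $\bar\varphi(a,b)$. The fields $U_+,W_+$ oscillate negligibly at this scale. The rounding argument of Lemma A.3 therefore gives

$$\mathsf E\bar\varphi(U_+,W_+)\le CLV^{-c}.$$

Let $\beta=\Lambda^{-7}$, and suppose that $|a|+|b|\le\sqrt L$ and $|a-b|\ge\beta$. Then $\varphi(z,a,b)\ge\beta^2/8$ whenever $z$ lies within $\beta/8$ of

$$-b-\frac\beta2\,\frac{a-b}{|a-b|}.$$

The density of $G$ there is at least $c/L$, so $\bar\varphi(a,b)\ge c\beta^4/L$. Hence $(U_+,W_+)$ satisfies these two conditions with probability at most $V^{-c'}$.

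By (20) and the bound on $\Gamma$, the event $|U_+|+|W_+|>\sqrt L$ contributes at most $C\Lambda^4/\sqrt L+C\Lambda^2/\sqrt V$ to $\|U_+-W_+\|_1$. Altogether,

$$\|[W-U]_{u_2}\|_1\le C\Lambda^{-7}.$$

By (4), the same bound holds with $u_*$ in place of $u_2$.

Finally, $W-U=(Z_1-Z_2)-(Z_1'-Z_2')$. The field $Z_1'-Z_2'$ is stationary, and it is an odd, polynomially Lipschitz function of the $t'$-fine field $g'_{0,t'}$. By (9), $[Z_1'-Z_2']_{u_*}$ is negligible. ∎

**Proof of Theorem 4.3, concluded.** Write $\zeta_*=[\zeta]_{u_*}$.

We first compare $\zeta$ with $\zeta_*$. Lemma A.2 and the Gaussian tails of $\bar J$ give $\|(|[Z_1]_t|-C\sqrt V)_+\|_2\le1$. Together with $\mathsf E\chi([Z_1]_t)\le C\Lambda^2$, this gives $\|[Z_1]_t\|_2\le C\Lambda$. By (4) and (19),

$$\|\zeta-\zeta_*\|_2\le V^Cr_t+Cr_{u_*}B\Lambda\le C\sqrt\lambda\,B/\Lambda.$$

Next we bound $\nabla\zeta_*$ pointwise. The map $y\mapsto h$ is a proximal map, so it is nonexpansive in $\ell^2$. It preserves order, as one sees by testing the difference of two optimality conditions against the positive part of the difference of the solutions. It also commutes with translations and with adding constants.

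The last three properties imply $|\nabla\mathbb Eh|\le2\kappa$, and the same holds for $\bar h$. Nonexpansiveness implies that $\nabla\zeta_*(i)$ is Lipschitz in $\xi$, with constant $Cs/r_{u_*}^2=CB\Lambda^4$. By Gaussian concentration, $(|\nabla\zeta_*|-B\Lambda^5)_+$ is negligible in $L^2$.

Now (19) and Lemma A.10 give

$$\frac{\|\zeta_*\|_2^2}{s}=-\mathsf E\,[Z_2]_{u_*}\cdot\nabla\zeta_*\le\mathsf E\,[Z_1-Z_2]_{u_*}\cdot\nabla\zeta_*\le CB\Lambda^{-2}.$$

Since $sB=\lambda B^2$, we conclude that $\|\zeta\|_2^2\le C\lambda B^2\Lambda^{-2}=o(s^2/\lambda)$. ∎

## Appendix B: Risk Analysis

**Proof of Theorem 4.4.** We have $1\le\lambda\le n$. Diagonalizing $\mathcal L$ shows that the average variance of $x^\lambda$ is

$$\frac{\sigma^2}{n}\operatorname{tr}(I+\lambda\mathcal L)^{-2}\asymp\frac{\sigma^2}{\lambda}.$$

It is asymptotic to $\sigma^2/(4\pi\lambda)$ when $\lambda\to\infty$ and $n/\lambda\to\infty$.

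The squared bias is at most $\frac\lambda4\langle|\nabla\theta|^2\rangle\le\lambda\epsilon_0^2/2$. This order is attained by $\theta_i=\epsilon_0\nu^{-1}\sin(\nu i_1)$, with $\nu\in\frac{2\pi}N\mathbb Z$ and $\lambda^{-1/2}\le\nu\le8\lambda^{-1/2}$. So the worst-case risk of $x^\lambda$ has order $\epsilon_0^2\lambda+\sigma^2/\lambda$.

Theorem 4.3 and the triangle inequality give absolute constants $\kappa_0$ and $s_0$ such that

$$\mathcal R(\epsilon)\asymp\epsilon_0^2\lambda+\sigma^2/\lambda \tag{23}$$

whenever $\epsilon_0\le\kappa_0\epsilon$ and $\sigma/\epsilon\ge s_0$.

Suppose instead that $\kappa_0\epsilon<\epsilon_0\le\epsilon$. Restricting to heterogeneity $\kappa_0\epsilon$ gives the lower bound in (23). For the upper bound, scale to $\epsilon=1$ and put $v=\hat x-\theta$. Feasibility of $\theta$ and (6) give

$$\frac{\|v\|_2^2}{2s}\le\mathsf E\,\xi v\le C\sqrt V+Cs^{-1/2}\|v\|_2.$$

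Hence $\|v\|_2^2\le Cs\sqrt V\le C\lambda$, and (23) holds throughout.

It remains to find $\mathcal R^*$. Estimator (2) with weight $\sigma/\epsilon_0$ shows that $\mathcal R^*\le C\sigma\epsilon_0$. For the standard converse, place order $n/\varrho^2$ disjoint pyramids on the grid, each with radius $\varrho\asymp\sqrt{\sigma/\epsilon_0}$, slope $\epsilon_0/2$ and an arbitrary sign. Each has squared $\ell^2$ norm of order $\epsilon_0^2\varrho^4\asymp\sigma^2$. Assouad's lemma [26] gives $\mathcal R^*\ge c\sigma^2/\varrho^2\asymp\sigma\epsilon_0$.

Dividing (23) by $\sigma\epsilon_0$ and inserting (3) completes the proof. ∎
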